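# ANTIPODAL SETS AND THE MINIMAX INEQUALITY, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

A segment space is a Hausdorff space in which any two points span a compact convex segment depending upper semicontinuously on them. A segment with more than one point is antipodal if each of its points can serve as an end point. Fan's minimax inequality, in the non-compact two-function form of Ding-Kim-Tan, is proved for every segment space whose antipodal segments are contractible, in particular when there are none. For antisymmetric, locally convex segment spaces the absence of antipodal segments is also necessary, and the minimal ones are mod 2 cohomology spheres (homotopy spheres in the metrisable case). As applications, boundedly compact metric spaces with normal structure, complete metric spaces with uniform normal structure and complete Takahashi convex spaces are shown to be absolute retracts and H-spaces.

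## 1. INTRODUCTION

In 1972, Fan [6] proved his minimax inequality on compact convex subsets of topological vector spaces. Horvath [9] later showed that the convex hulls of finite sets may be replaced by any increasing family of contractible sets. Bardaro and Ceppitelli [2] named the resulting objects H-spaces, and Ding, Kim and Tan [4] established in them a two-function, non-compact form of the inequality. Contractibility is a hypothesis in every dimension at once, and it has to be verified by other means. One would like to know which convexities support the inequality, and what goes wrong in the others.

For two-person minimax theorems, connected segments suffice (Stachó [23], Kindler-Trost [15]). For Fan's inequality they do not, as the circle shows. Work on the fixed point side has therefore added separation axioms of Hahn-Banach type (van de Vel [26], Wieczorek [28]), assumed that polytopes are homotopically trivial (Horvath [11]), or taken the KKM property as an axiom (Park [20]).

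In this paper we show that, for compact convex segments which vary upper semicontinuously, contractibility is needed only on the *antipodal* segments, those in which every point is an end point. If there are none, which is a purely set-theoretic condition, then the inequality holds (Theorem 1). If moreover the space is locally convex and completely metrisable, it is automatically an H-space (Theorem 2). When the segments are antisymmetric and the space is locally convex, the condition is also necessary, and the inequality fails exactly when some compact convex set is a mod 2 cohomology sphere (Theorems 3 and 4).

Every boundedly compact metric space is a segment space, and normal structure excludes antipodal segments. Thus in such spaces the hypothesis used by Kirk [16] and Penot [21] for nonexpansive maps yields Schauder's theorem for compact continuous maps (Theorem 5 and Corollary 4).

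The one-dimensional ancestor of Theorem 1 is Menger's theorem [18] that a complete metric space with a third point between any two is geodesic. Passing to a minimal set which carries a non-trivial class is the method of Wallace [27]. The alternative "contractible, or every point has an opposite" occurs for convex subcomplexes of spherical buildings in Serre [22].

## 2. MINIMAX INEQUALITIES

We write $\mathcal F(X)$ for the family of non-empty finite subsets of $X$. As in [2, 4], $(X,\{F_A\})$ is an *H-space* if the sets $F_A\subset X$, $A\in\mathcal F(X)$, are non-empty, contractible and increase with $A$.

A *segment space* is a non-empty Hausdorff space $X$ with compact subsets $[x,y]$, $x,y\in X$, such that

- (S1) $x,y\in[x,y]=[y,x]$ and $[x,x]=\{x\}$;
- (S2) $[u,v]\subset[x,y]$ whenever $u,v\in[x,y]$;
- (S3) the map $(x,y)\mapsto[x,y]$ is upper semicontinuous.

For compact $X$, (S3) says only that the relation $z\in[x,y]$ is closed. Segments are not assumed to be connected.

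A set is *convex* if it contains the segment between any two of its points. Closed or compact convex sets are understood to be non-empty. The smallest convex set and the smallest closed convex set containing $S$ are denoted by $\operatorname{co}(S)$ and $\overline{\operatorname{co}}(S)$. Note that $\operatorname{co}(S)$ is the union of the sets $\operatorname{co}(A)$, $A\in\mathcal F(S)$.

A set $C$ with more than one point is *antipodal* if for each $x\in C$ there is $y\in C$ with $[x,y]=C$. Such a $y$ is an *antipode* of $x$.

We shall use Vietoris complexes. An *entourage* of a compact Hausdorff space $Z$ is a symmetric open neighbourhood $U$ of the diagonal. We write $U^2=U\circ U$ and $U[S]=\{z:(s,z)\in U\text{ for some }s\in S\}$. A set $\tau$ is *$U$-small* if $\tau\times\tau\subset U$. For $S\subset Z$, let $|S|_U$ be the polyhedron whose simplices are the non-empty finite $U$-small subsets of $S$. A *$k$-sphere* in a space is a continuous map of $S^k$ into it, and it *bounds* if it extends over the ball.

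A closed set $S\subset Z$ is *$k$-null in $(Z,U)$* if there is an entourage $V\subset U$ such that every $k$-sphere in $|S|_V$ bounds in $|Z|_U$. The space $Z$ is *$k$-trivial* if it is $k$-null in $(Z,U)$ for every $U$.

**LEMMA 1.** *Let $S$ be a non-empty closed subset of a compact Hausdorff space $Z$, and let $U$ be an entourage of $Z$.*

- (a) *If $S$ is $k$-null in $(Z,U)$, there is an entourage $W\subset U$ such that every $k$-sphere in $|W[S]|_W$ bounds in $|Z|_U$.*
- (b) *If $S$ is $k$-trivial, there is an entourage $W\subset U$ such that every $k$-sphere in $|W[S]|_W$ bounds in $|U[S]|_U$. In particular $S$ is $k$-null in $(Z,U)$.*
- (c) *If $S$ is contractible, it is $k$-trivial for every $k\ge0$.*

PROOF: Choose $V\subset U$ so that $k$-spheres in $|S|_V$ bound in $|Z|_U$ in case (a), and in $|S|_U$ in case (b). Take $W$ with $W^3\subset V$, and a function $r:W[S]\to S$ with $(z,r(z))\in W$ for all $z$. If $\tau$ is $W$-small, then $\tau\cup r(\tau)$ is $V$-small. Hence $r$ defines a simplicial map $|W[S]|_W\to|S|_V$ which is homotopic to the inclusion within $|W[S]|_V$. This gives (a) and (b).

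For (c), let $h_t$ be a contraction of $S$. By uniform continuity there are $V\subset U$ and $0=t_0<\dots<t_m=1$ such that $h_{t_i}(\tau)\cup h_{t_{i+1}}(\tau)$ is $U$-small whenever $\tau$ is $V$-small. So the inclusion $|S|_V\to|S|_U$ is null-homotopic. □

The next lemma adapts the usual skeleton-by-skeleton approximation of upper semicontinuous maps; compare [7].

**LEMMA 2.** *Let $S$ be a non-empty closed subset of a compact Hausdorff space $Z$, let $x\in Z$, and let $U$ be an entourage. Let $\Phi$ be an upper semicontinuous map from $S$ to the closed subsets of $Z$ such that, for each $y\in S$,*

- (a) *$x,y\in\Phi(y)$;*
- (b) *$\Phi(y)$ is $j$-trivial for $0\le j<k$ and is $k$-null in $(Z,U)$.*

*Then $S$ is $k$-null in $(Z,U)$.*

PROOF: Let $P_j(V)$ be the cone, with a new apex $o$, over the $j$-skeleton of $|S|_V$. We prove the following for $-1\le j<k$.

$(*_j)$ For each entourage $W$ there are an entourage $V\subset W$ and a continuous map $h:P_j(V)\to|Z|_W$ which is the inclusion on the base and sends $o$ to $x$. Moreover, for each simplex $\tau$ of the base there is $y_\tau\in S$ with
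$$\tau\subset W[y_\tau],\qquad h(o*\tau)\subset|W[\Phi(y_\tau)]|_W .$$

This is trivial for $j=-1$. Let $0\le j\le k$ and assume $(*_{j-1})$. If $j<k$, let $W$ be given and put $Q_y=|W[\Phi(y)]|_W$. If $j=k$, put $W=U$ and $Q_y=|Z|_U$. By Lemma 1, for each $y\in S$ there is an entourage $W_y\subset W$ such that every $j$-sphere in
$$R_y=|W_y^2[\Phi(y)]|_{W_y}$$
bounds in $Q_y$.

Choose an open neighbourhood $O_y\subset W_y[y]$ of $y$ in $S$ with $\Phi(O_y)\subset W_y[\Phi(y)]$. Finitely many of these sets, say those with $y\in E$, cover $S$. Choose an entourage $N\subset\bigcap_{y\in E}W_y$ such that each set $S\cap N^2[z]$, $z\in S$, lies in one of them. Apply $(*_{j-1})$ to $N$, obtaining $V\subset N$ and $h$.

Let $\tau$ be a $j$-simplex of $|S|_V$. Pick $z\in\tau$ and $y\in E$ with $S\cap N^2[z]\subset O_y$. Then $\tau\subset O_y\subset W_y[y]$, so by (a) both $\tau$ and $x$ lie in $R_y$. For each proper face $\rho$ of $\tau$ we have $y_\rho\in S\cap N^2[z]\subset O_y$, whence
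$$h(o*\rho)\subset|N[\Phi(y_\rho)]|_N\subset R_y .$$
Thus the boundary of $o*\tau$ is mapped into $R_y$. Extend $h$ over $o*\tau$ with values in $Q_y$, and put $y_\tau=y$.

For $j<k$ this proves $(*_j)$. For $j=k$ it shows that the $k$-skeleton of $|S|_V$ is contractible within $|Z|_U$. Every $k$-sphere in $|S|_V$ can be deformed into that skeleton, so the lemma follows. □

**LEMMA 3.** *Let $X$ be a segment space in which every antipodal set is contractible. Then every compact convex set $Z\subset X$ is $k$-trivial for all $k\ge0$.*

PROOF: We use induction on $k$, for all $Z$ simultaneously. Suppose that $Z$ is not $k$-null in $(Z,U)$. Call a closed convex subset of $Z$ *bad* if it is not $k$-null in $(Z,U)$.

The intersection $S$ of a chain of bad sets is bad. Otherwise Lemma 1(a) provides an open set $W[S]$ which contains no bad set, whereas by compactness it contains a member of the chain. So there is a minimal bad set $C$.

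By Lemma 1(b) and (c), $C$ is not contractible. Hence it is neither a point nor antipodal, and there is $x\in C$ with $[x,y]\ne C$ for all $y\in C$. These segments are compact and convex. They are $j$-trivial for $j<k$ by the inductive hypothesis, and $k$-null in $(Z,U)$ by the minimality of $C$. Lemma 2, with $S=C$ and $\Phi(y)=[x,y]$, shows that $C$ is not bad, a contradiction. □

If $v$ maps the vertices of a complex into $X$, we write $v(\tau)$ for the image of the vertex set of a simplex $\tau$.

**LEMMA 4.** *Let $X$ be as in Lemma 3, let $P$ be a locally finite simplicial complex, and let $v$ map the vertices of $P$ into $X$. There are compact sets $K_\tau\subset\operatorname{co}(v(\tau))$, increasing with the simplex $\tau$, which have the following property. Given an entourage $U_\tau$ of each $K_\tau$, there are a subdivision $P'$ of $P$ and an extension $v'$ of $v$ to its vertices such that $v'(\tau')$ is a $U_\tau$-small subset of $K_\tau$ whenever $\tau'\in P'$, $\tau\in P$ and $\tau'\subset\tau$.*

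PROOF: For a vertex $p$ put $K_p=\{v(p)\}$. For $\dim\tau=j\ge1$, choose $x_\tau\in v(\tau)$ and put
$$S_\tau=\bigcup_{\rho\subsetneq\tau}K_\rho,\qquad K_\tau=\bigcup_{y\in S_\tau}[x_\tau,y].$$
These sets are compact by (S3), and $S_\tau\subset K_\tau\subset\operatorname{co}(v(\tau))$. By Lemmas 3 and 2, $S_\tau$ is $(j-1)$-null in $(K_\tau,U)$ for every $U$.

Each simplex is a face of only finitely many others. Proceeding from larger simplices to smaller ones, we may therefore shrink the $U_\tau$ and choose entourages $V_\tau\subset U_\tau$ so that

- (i) every $(j-1)$-sphere in $|S_\tau|_{V_\tau}$ bounds in $|K_\tau|_{U_\tau}$;
- (ii) $U_\rho\subset V_\tau$ whenever $\rho\subsetneq\tau$.

Now extend $v$, skeleton by skeleton, to a continuous map $P\to\bigcup_\tau|K_\tau|_{U_\tau}$ which carries each $\tau$ into $|K_\tau|_{U_\tau}$. A simplicial approximation $v'$ of this map, on a subdivision $P'$, also carries $\tau$ into that subcomplex. It is the required extension. □

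**THEOREM 1.** *Let $X$ be a segment space which has no antipodal set or, more generally, in which every antipodal set is contractible. Let $\phi,\psi:X\times X\to[-\infty,\infty]$ satisfy*

- (a) *$\phi\le\psi$;*
- (b) *$\phi(x,\cdot)$ is lower semicontinuous for each $x\in X$;*
- (c) *$\min_{x\in A}\psi(x,y)\le0$ whenever $A\in\mathcal F(X)$ and $y\in\operatorname{co}(A)$;*
- (d) *for some compact $K\subset X$ and some $x_0\in X$, $\psi(x_0,y)>0$ for all $y\notin K$.*

*Then there exists $\hat y\in K$ with $\phi(x,\hat y)\le0$ for all $x\in X$.*

PROOF: Let $G(x)$ be the closure of $\{y:\psi(x,y)\le0\}$. Then $G(x_0)\subset K$, and $\phi(x,\cdot)\le0$ on $G(x)$. So it suffices to show that the sets $G(x)$ have the finite intersection property.

Suppose that $G(x_1)\cap\dots\cap G(x_n)=\emptyset$. Apply Lemma 4 to a simplex $\Delta$ with vertices $1,\dots,n$ and $v(i)=x_i$. Choose $U_\Delta$ so that each $U_\Delta$-small subset of $K_\Delta$ misses some $G(x_i)$.

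Let $p$ be a vertex of the resulting subdivision, and let $\tau$ be the smallest face of $\Delta$ containing $p$. Then $v'(p)\in\operatorname{co}(v(\tau))$. By (c) we can label $p$ with a vertex $i$ of $\tau$ such that $v'(p)\in G(x_i)$. Sperner's lemma gives a simplex $\tau'$ bearing all the labels. Then $v'(\tau')$ is $U_\Delta$-small and meets every $G(x_i)$, a contradiction. □

Condition (c) holds if, for each $y$, the set $\{x:\psi(x,y)>0\}$ is convex and does not contain $y$. We say that $X$ *satisfies the minimax inequality* if the conclusion of Theorem 1 holds for all $\phi,\psi$ satisfying (a)–(d).

Theorem 1 contains Corollary 1 of [4] for Hausdorff topological vector spaces. It does not contain Theorem 2 of [4], since an H-space need not have segments. It does cover segment spaces with connected segments in which any two points can be screened by two closed convex sets. Indeed, a connected antipodal set is never the union of two proper closed convex subsets, because a common point of these would have no antipode.

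**COROLLARY 1.** *Let the segment space $X$ satisfy the minimax inequality, and let $C\subset X$ be compact and convex. If $T$ assigns to each $y\in C$ a non-empty convex set $T(y)\subset C$, and each $T^{-1}(x)$ is open in $C$, then $y\in T(y)$ for some $y$.*

PROOF: Suppose not. Put $T(y)=C$ for $y\notin C$. Let $\phi(x,y)=\psi(x,y)$ be $1$ if $x\in T(y)$ and $0$ otherwise. Then (a)–(d) hold with $K=C$ and any $x_0\in C$. We obtain $\hat y$ with $T(\hat y)=\emptyset$, which is impossible. □

**COROLLARY 2.** *Let $X$ be a segment space in which $[x,y]=[u,v]$ implies $\{x,y\}=\{u,v\}$. Then $X$ satisfies the minimax inequality if and only if between any two distinct points there is a third.*

PROOF: Here the antipodal sets are exactly the two-point segments. If there are none, Theorem 1 applies. If $\{a,b\}$ is one, the map $T(a)=\{b\}$, $T(b)=\{a\}$ violates the conclusion of Corollary 1. □

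**COROLLARY 3.** *Let $X_1,\dots,X_n$ be compact segment spaces whose antipodal sets are contractible. Let $u_1,\dots,u_n$ be continuous real functions on $\prod X_i$ such that, whenever $z\in[x,y]$ in $X_i$,*
$$u_i(z,s)\ge\min\{u_i(x,s),u_i(y,s)\}\quad\text{for all }s\in\prod_{j\ne i}X_j.\tag{2.1}$$
*Then the game $(X_i,u_i)$ has a Nash equilibrium in pure strategies.*

PROOF: Give $\prod X_i$ the product segments. An antipodal set is then a product of points and antipodal sets, so it is contractible. For $\varepsilon>0$, apply Theorem 1 and Corollary 1 to
$$T(y)=\prod_i\{z\in X_i:u_i(z,y_{-i})>\max u_i(\cdot,y_{-i})-\varepsilon\}.$$
A cluster point of the fixed points as $\varepsilon\to0$ is an equilibrium. □

No convexity need be given in advance. Consider a game with compact Hausdorff strategy sets and continuous payoffs, in which no strategy is always at least as good as a different one. Then (2.1), taken as the *definition* of $z\in[x,y]$, satisfies (S1)–(S3). Such a game therefore has a pure equilibrium unless some player has a non-contractible antipodal set of strategies.

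## 3. EQUIVALENT FORMULATIONS OF THE MINIMAX INEQUALITY

A segment space is *locally convex* if every point has a neighbourhood base of closed convex sets. It is *antisymmetric* if $[x,y]=[x,z]$ implies $y=z$. We write AR and ANR for absolute retracts and absolute neighbourhood retracts of metrisable spaces, and refer to [12] for their standard properties. Cohomology is Čech cohomology [3].

**THEOREM 2.** *Let $X$ be a completely metrisable, locally convex segment space in which every antipodal set is contractible. Then every closed convex subset of $X$ is an AR. In particular $(X,\{\overline{\operatorname{co}}(A)\})$ is an H-space.*

**THEOREM 3.** *In an antisymmetric segment space every antipodal set contains a minimal one. Each minimal antipodal set $C$ has the mod 2 cohomology of a sphere $S^k$, $k\ge0$. If $C$ is also metrisable and locally convex, then it is an ANR homotopy equivalent to $S^k$.*

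**THEOREM 4.** *For an antisymmetric, locally convex segment space $X$, the following are equivalent:*

1. *$X$ has no antipodal set;*
2. *$X$ satisfies the minimax inequality;*
3. *the conclusion of Corollary 1 holds for every compact convex subset of $X$;*
4. *every compact convex subset of $X$ has the fixed point property for continuous maps;*
5. *no compact convex subset of $X$ has the mod 2 cohomology of a sphere.*

*If $X$ is completely metrisable, they are also equivalent to each of the following:*

6. *$(X,\{\overline{\operatorname{co}}(A)\})$ is an H-space;*
7. *no compact convex subset of $X$ is homotopy equivalent to a sphere.*

The following lemma is Dugundji's extension argument [5], as used by Horvath [10].

**LEMMA 5.** *Let $Y$ be metrisable, and let the sets $F_A\subset Y$, $A\in\mathcal F(Y)$, contain $A$ and increase with $A$. Suppose that*

- (a) *every sphere in $F_A$ bounds in $F_A$;*
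- (b) *each neighbourhood $N$ of a point contains a neighbourhood $N'$ of it such that $F_A\subset N$ for all $A\in\mathcal F(N')$.*

*Then $Y$ is an AR.*

PROOF: Let $B$ be closed in a metric space $Z$, and let $f:B\to Y$ be continuous. Take Dugundji's locally finite open cover $\{O\}$ of $Z\setminus B$, with points $b_O\in B$ such that $b_O$ is close to $b\in B$ whenever $O$ contains a point close to $b$. By (a) we can map its nerve into $Y$, skeleton by skeleton, so that the simplex $\{O_0,\dots,O_m\}$ goes into $F_{\{f(b_{O_0}),\dots,f(b_{O_m})\}}$. Compose with a canonical map of $Z\setminus B$ into the nerve. By (b) the result extends $f$ continuously. □

PROOF OF THEOREM 2: Fix a complete metric. By Lemma 5 with $F_A=\overline{\operatorname{co}}(A)$, it suffices to show that each sphere $f:S^n\to Y$ in a closed convex set $Y$ bounds in $Y$.

Take a locally finite triangulation $P_0$ of the open ball whose simplices become arbitrarily small near $S^n$. For each vertex $p$, let $v_0(p)$ be the value of $f$ at a point of $S^n$ nearest to $p$. By local convexity, all sufficiently small subsets of a given compact set lie in closed convex sets of small diameter. Lemma 4 therefore gives successive subdivisions $P_m$ and extensions $v_m$ such that
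$$v_{m+1}(\tau')\subset\operatorname{co}(v_m(\tau)),\qquad\operatorname{diam}\overline{\operatorname{co}}(v_{m+1}(\tau'))<2^{-m}$$
whenever $\tau'\in P_{m+1}$ lies in $\tau\in P_m$.

For $t$ in the open ball, let $\tau_m(t)$ be the smallest simplex of $P_m$ containing $t$, and put $D_m(t)=\overline{\operatorname{co}}(v_m(\tau_m(t)))$. These closed sets decrease to a single point $g(t)\in Y$.

For $t'$ near $t$ we have $\tau_m(t')\supset\tau_m(t)$, so $D_m(t')$ contains both $g(t)$ and $g(t')$. Hence $g$ is continuous. As $t\to s\in S^n$, the set $D_0(t)$ eventually lies in any given closed convex neighbourhood of $f(s)$. So $g$ extends $f$ continuously. □

Now let $X$ be antisymmetric and let $C$ be antipodal. Each $x\in C$ has a unique antipode $\sigma(x)$, and $\sigma(x)\ne x$. The graph of $\sigma$ is closed by (S3), so $\sigma$ is a continuous involution without fixed points. Consequently
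$$C\text{ is not acyclic mod 2.}\tag{3.1}$$
Otherwise the Gysin sequence of $C\to C/\sigma$ would show that all powers of the characteristic class of this double covering are non-zero. But that class is nilpotent, since finitely many closed sets over which the covering is trivial cover $C/\sigma$.

**LEMMA 6.** *Let $X$ be an antisymmetric segment space and $\mathbb F$ a field. Let $Z\subset X$ be a compact convex set which is not $\mathbb F$-acyclic. Then $Z$ contains an antipodal set $C$ such that $\tilde H^*(C;\mathbb F)$ is one-dimensional and every proper closed convex subset of $C$ is $\mathbb F$-acyclic.*

PROOF: Let $k$ be the least degree in which some closed convex subset of $Z$ has a non-zero reduced class $\alpha$. A class which vanishes on a closed set vanishes on a neighbourhood of it. By Zorn's lemma, that subset therefore contains a minimal closed convex set $C$ on which $\alpha\ne0$.

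If $k=0$, then $\alpha$ is given by a non-constant function, and $[x,y]=C$ whenever $x,y\in C$ and $\alpha(x)\ne\alpha(y)$. By antisymmetry $C$ has exactly two points, and we are done. Assume $k\ge1$, so that $C$ is connected.

*Step 1. If $L\subset C\times C$ is compact and $[x,y]\ne C$ for all $(x,y)\in L$, then $\alpha\times1=1\times\alpha$ on $L$.*

The set $\Gamma=\{(x,y,z):(x,y)\in L,\ z\in[x,y]\}$ is compact. Let $p:\Gamma\to L$ and $q:\Gamma\to C$ be the projections to $(x,y)$ and to $z$. The fibres of $p$ have no reduced cohomology below degree $k$. Hence the Leray spectral sequence gives an exact sequence
$$H^k(L)\to H^k(\Gamma)\to H^0(L;R^kp_*\mathbb F).$$
By the minimality of $C$, the class $q^*\alpha$ vanishes on every fibre. Thus $q^*\alpha=p^*\beta$ for some $\beta$. Pulling back by the sections $z=x$ and $z=y$ gives $\alpha\times1=\beta=1\times\alpha$.

*Step 2.* If some $x\in C$ had no antipode, Step 1 with $L=\{x\}\times C$ would give $\alpha=0$. So $C$ is antipodal. Since $[\sigma(x),y]\ne C$ for $y\ne x$, Step 1 also shows that
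$$w=\sigma^*\alpha\times1-1\times\alpha$$
vanishes on every compact subset of $C\times C$ which misses the diagonal.

*Step 3.* Let $K\subset C$ be closed and non-empty, and let $b\in H^j(K)$ with $j\ge k$. Choose an open set $N\supset K$ such that $b$ extends to $\tilde b\in H^j(\overline N)$, taking $N\ne C$ if $K\ne C$.

The class $b\times1-1\times\tilde b$ on $K\times\overline N$ vanishes on $\{(x,x):x\in K\}$. It therefore vanishes on the closure of an open neighbourhood $O$ of this set in $K\times N$. By Step 2, the restriction of $w$ to $K\times C$ comes from $H^k_c(O)$. So it comes from a class
$$w'\in H^k_c(K\times N)=\bigoplus_iH^i(K)\otimes H^{k-i}_c(N)$$
which satisfies
$$(b\times1)\,w'=(1\times\tilde b)\,w'.\tag{3.2}$$

Suppose $K\ne C$. Then $H^0_c(N)=0$ because $C$ is connected, so $w'$ has components only for $i<k$. The right side of (3.2) thus has degree less than $k$ in the first factor, while the left side has degree at least $j\ge k$ there. Both sides must vanish, so $(b\times1)w=0$ on $K\times C$. The component of bidegree $(j,k)$ gives $b\times\alpha=0$, that is, $b=0$. Together with the choice of $k$, this shows that proper closed convex subsets of $C$ are acyclic.

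Suppose $K=C$, so that $w'=w$. The components of bidegree $(j,k)$ in (3.2) give $b\times\alpha=0$ if $j>k$, and $b\times\alpha=\pm\sigma^*\alpha\times b$ if $j=k$. Hence $\tilde H^*(C)$ is spanned by $\alpha$. □

PROOF OF THEOREM 3: By (3.1), Lemma 6 with $\mathbb F=\mathbb Z/2$ applies to any antipodal set. It produces an antipodal subset $C$ with the mod 2 cohomology of some $S^k$. Its proper closed convex subsets are acyclic mod 2, so by (3.1) none is antipodal. This proves the first two assertions.

Let $C$ be minimal, metrisable and locally convex. If $k=0$, the proof of Lemma 6 shows that $C$ has two points, so assume $k\ge1$. By Theorem 2 the proper closed convex subsets of $C$ are ARs. Every point has such a set as a neighbourhood, so $C$ is an ANR by Hanner's theorem.

By Lemma 6 and minimality, $\dim\tilde H^*(C;\mathbb F)\le1$ for every field $\mathbb F$, with equality for $\mathbb Z/2$. The integral homology of a compact ANR is finitely generated. By the universal coefficient theorem, that of $C$ is therefore the homology of $S^k$.

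We claim that every sphere $f:S^n\to C\setminus\{p\}$ bounds in $C\setminus\{p\}$. Put $x=\sigma(p)$, $S=f(S^n)$ and $T=\bigcup_{y\in S}[x,y]$. For $y\ne p$ the segment $[x,y]$ is not $C$, so it is an AR and misses $p$. Thus $T$ is compact and misses $p$. By Lemmas 1 and 2, $S$ is $n$-null in $(T,U)$ for every $U$.

Embed $C$ in a Banach space, and let $r$ retract a neighbourhood onto $C$. Choose $\varepsilon>0$ so that $r$ maps the $\varepsilon$-neighbourhood $N$ of $T$ into $C\setminus\{p\}$. For $U=\{(y,z):\|y-z\|<\varepsilon\}$, taking convex combinations defines a map $\ell:|T|_U\to N$. On a sufficiently fine triangulation of $S^n$, the vertex values of $f$ define a sphere $g$ which bounds in $|T|_U$, and $\ell g$ is linearly homotopic to $f$ in $N$. Applying $r$ proves the claim.

So $C$ is the union of two weakly contractible open sets $C\setminus\{p\}$ and $C\setminus\{\sigma(p)\}$. It is therefore homotopy equivalent to the suspension of their intersection $W$. If $k\ge2$, then $W$ is connected, $C$ is simply connected, and $C\simeq S^k$ by the theorems of Hurewicz and Whitehead. If $k=1$, then $W$ has two acyclic components. Their suspensions are contractible, so $C\simeq S^1$. □

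PROOF OF THEOREM 4: (1) ⇒ (2) is Theorem 1, and (2) ⇒ (3) is Corollary 1.

(3) ⇒ (4): Suppose that a continuous map $f:C\to C$ has no fixed point. By local convexity, $C$ is covered by open sets $O$ such that $f(O)$ lies in a convex set disjoint from $O$. Choose an entourage $W$ of $C$ such that each $W[y]$ lies in one of these sets, and put $T(y)=\operatorname{co}(f(W[y]))$. Then $y\notin T(y)$. Each $T^{-1}(x)$ is open, since $W$ is open and membership of $T(y)$ is witnessed by finitely many points of $W[y]$. This contradicts (3).

(4) ⇒ (1): The antipodal map $\sigma$ of an antipodal set is continuous and has no fixed point.

(1) ⇔ (5) follows from Lemma 6 and Theorem 3.

In the completely metrisable case, (1) implies (6) and (7) by Theorem 2. An antipodal set has the form $\overline{\operatorname{co}}\{x,y\}$, so (6) implies (1) by (3.1). Finally, (7) implies (1) by Theorem 3. □

**EXAMPLE 1.** On $S^k$, let $[x,y]$ be the shortest arc if $y\ne-x$, and let $[x,-x]=S^k$. This is an antisymmetric, locally convex segment space whose only antipodal set is $S^k$. So every $k$ occurs in Theorem 3. Thus no fixed degree of connectedness of the segments can replace the hypothesis of Theorem 1.

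**EXAMPLE 2.** On $X=\{t:0\le t\le2\}$, let $[x,y]$ be the usual interval if $|x-y|<1$, and $X$ otherwise. Then $X$ is antipodal, yet it satisfies the minimax inequality by Theorem 1. So antisymmetry cannot be omitted from Theorem 4. We have not determined whether local convexity can be omitted from the implication (2) ⇒ (1).

## 4. NORMAL STRUCTURE

Let $(M,d)$ be a non-empty metric space. An *admissible* set is a non-empty intersection of closed balls. For non-empty bounded $A$, let $\operatorname{ad}(A)$ be the intersection of all closed balls containing $A$.

The space $M$ has *normal structure* if each admissible set $C$ with more than one point contains a point $z$ with $\sup_{y\in C}d(z,y)<\operatorname{diam}C$. The structure is *uniform* if this supremum can always be made at most $c\operatorname{diam}C$ for a fixed $c<1$. Kirk [16], Penot [21] and Khamsi [13] used these notions to find fixed points of nonexpansive maps.

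We need them only for hulls of two points:

- (N) for all $x\ne y$ there is $z\in\operatorname{ad}\{x,y\}$ with $\max\{d(z,x),d(z,y)\}<d(x,y)$;
- (N$_c$) for all $x,y$ there is $z\in\operatorname{ad}\{x,y\}$ with $\max\{d(z,x),d(z,y)\}\le c\,d(x,y)$.

Note that
$$\operatorname{diam}\operatorname{ad}\{x,y\}=d(x,y).\tag{4.1}$$
Indeed, if $u\in\operatorname{ad}\{x,y\}$, then the ball of radius $d(x,y)$ about $u$ contains $x$ and $y$, and hence their hull. So normal structure implies (N), and uniform normal structure implies (N$_c$) for some $c<1$.

Related two-point conditions were used by Niemiec [19] for Chebyshev centres, and by Zaremsky [29] for Vietoris-Rips complexes of discrete spaces.

**THEOREM 5.** *Suppose that either*

- (i) *$M$ is boundedly compact and satisfies* (N), *or*
- (ii) *$M$ is complete and satisfies* (N$_c$) *for some $c<1$.*

*Then $M$ and all its admissible subsets are ARs.*

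PROOF: (i) Put
$$[x,y]=\operatorname{ad}\{x,y\}=\{z:d(w,z)\le\max\{d(w,x),d(w,y)\}\text{ for all }w\in M\}.$$
Conditions (S1) and (S2) are clear. The relation $z\in[x,y]$ is closed, and $[x,y]$ lies in the ball of radius $d(x,y)$ about $x$. Bounded compactness therefore gives compactness of the segments and (S3). Closed balls are convex, so $M$ is locally convex and admissible sets are closed and convex.

Suppose that $C=[x,y]$ is antipodal. Take $z$ as in (N), and let $z'$ be an antipode of $z$. By (4.1), $d(z,z')=\operatorname{diam}C=d(x,y)$. But $z'\in[x,y]$ gives
$$d(z,z')\le\max\{d(z,x),d(z,y)\}<d(x,y).$$
So there is no antipodal set, and Theorem 2 applies.

(ii) By Lemma 5 with $F_A=\operatorname{ad}(A)$, it suffices to show that every $k$-sphere in an admissible set bounds in that set. We use induction on $k\ge0$. Say that a set has *radius at most $R$* if it lies in the closed ball of radius $R$ about one of its own points. Put $\lambda=(1+c)/2$.

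Let $D$ be a $(k+1)$-simplex and let $f:\partial D\to C$ be continuous, where $C$ is admissible and lies in the ball of radius $R>0$ about $x\in C$. Triangulate $\partial D$ so that $\operatorname{diam}f(\tau)\le(\lambda-c)R$ for each simplex $\tau$, and put
$$C_\tau=\operatorname{ad}(\{x\}\cup f(\tau))\subset C.$$
Send an interior point $o$ of $D$ to $x$. By the inductive hypothesis, $f$ extends successively over the cones $o*\tau$ with $\dim\tau<k$, with values in $C_\tau$. For each $k$-simplex $\tau$, the boundary of $o*\tau$ is then mapped into $C_\tau$.

Pick $y\in f(\tau)$, and take $z$ as in (N$_c$) for $x$ and $y$. Then $z\in C_\tau$. The ball of radius $\lambda R$ about $z$ contains $x$ and $f(\tau)$, and hence $C_\tau$. So $C_\tau$ has radius at most $\lambda R$.

Repeat the construction inside each $(k+1)$-simplex $o*\tau$, and so on. After $m$ steps, $D$ is a finite union of $(k+1)$-simplices $E$ with disjoint interiors, and $f$ is defined and continuous on the union of their boundaries. Each $f(\partial E)$ lies in an admissible set $C_E\subset C$ of radius at most $\lambda^mR$, and these sets decrease as the simplices are divided.

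Embed $M$ isometrically in a Banach space. Extend $f$ to a continuous map $g_m$ on $D$ which sends each such $E$ into the linear convex hull of $C_E$. Then
$$\|g_{m+1}-g_m\|_\infty\le2\lambda^mR,\qquad\operatorname{dist}(g_m(t),C)\le2\lambda^mR .$$
Since $C$ is complete, the uniform limit of the $g_m$ is a continuous extension $D\to C$ of $f$. □

Following Takahashi [24], $M$ is a *convex metric space* if for all $x,y\in M$ and $0\le t\le1$ there is $z\in M$ with
$$d(w,z)\le t\,d(w,x)+(1-t)\,d(w,y)\quad\text{for all }w\in M.$$
Taking $t=1/2$ gives (N$_{1/2}$). No uniqueness or continuity of $z$ is assumed.

**COROLLARY 4.** *Let $M$ be a boundedly compact metric space with normal structure, a complete metric space with uniform normal structure, or a complete convex metric space. Then*

- (a) *$M$ and its admissible subsets are ARs;*
- (b) *$(M,\{\operatorname{ad}(A)\})$ is an H-space, so the minimax inequality of* [4, Theorem 2] *holds with $F_A=\operatorname{ad}(A)$;*
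- (c) *every continuous map of $M$, or of an admissible set, into a compact subset of itself has a fixed point.*

PROOF: Part (a) is Theorem 5, and (b) follows because ARs are contractible. Part (c) is Schauder's theorem for ARs [8]. □

Hyperconvex spaces are complete and satisfy (N$_{1/2}$). Theorem 5 therefore extends the AR property of these spaces, due to Aronszajn-Panitchpakdi [1], and with it Khamsi's KKM theorem for admissible hulls [14]. Schauder-type theorems were obtained by Talman [25] for convex metric spaces under further uniqueness and stability assumptions, and by López-Acedo, Nicolae and Piątek [17] for complete, locally compact, uniquely geodesic spaces.

Penot's theorem on nonexpansive maps needs only *compactness of the family of balls*: any family of closed balls with the finite intersection property has a common point. The last example shows that this cannot replace bounded compactness in Theorem 5(i), even for complete spaces.

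**EXAMPLE 3.** Let $M=[0,\infty]$, $a(s)=1+1/(1+s)$, $\rho(h)=h/(1+h)$ and $\rho(\infty)=1$. For $s<t$ put
$$d(s,t)=d(t,s)=a(s)\rho(t-s).$$
This quantity increases strictly when the interval from $s$ to $t$ is enlarged. For $s<t<u$ and $h=t-s$ we have
$$\rho(u-s)-\rho(h)\le\frac{\rho(u-t)}{1+h},\qquad a(s)\le(1+h)\,a(t).$$
Hence $d(s,u)\le d(s,t)+d(t,u)$, and $d$ is a metric. It is bounded and complete.

The closed balls are closed order intervals of $[0,\infty]$, so the family of balls is compact. By strict monotonicity, an interior point of an admissible interval is not diametral, so $M$ has normal structure. However, $d(s,\infty)>1$ for all finite $s$, so $\infty$ is isolated. The map which sends every finite point to $\infty$, and $\infty$ to $0$, is continuous, has compact range and has no fixed point.

## REFERENCES

[1] N. Aronszajn and P. Panitchpakdi, 'Extension of uniformly continuous transformations and hyperconvex metric spaces', *Pacific J. Math.* **6** (1956), 405–439.

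[2] C. Bardaro and R. Ceppitelli, 'Some further generalizations of Knaster-Kuratowski-Mazurkiewicz theorem and minimax inequalities', *J. Math. Anal. Appl.* **132** (1988), 484–490.

[3] G.E. Bredon, *Sheaf Theory*, 2nd edition (Springer, New York, 1997).

[4] X.P. Ding, W.K. Kim and K.-K. Tan, 'A new minimax inequality on H-spaces with applications', *Bull. Austral. Math. Soc.* **41** (1990), 457–473.

[5] J. Dugundji, 'An extension of Tietze's theorem', *Pacific J. Math.* **1** (1951), 353–367.

[6] K. Fan, 'A minimax inequality and applications', in *Inequalities III*, pp. 103–113 (Academic Press, New York, 1972).

[7] L. Górniewicz, A. Granas and W. Kryszewski, 'On the homotopy method in the fixed point index theory of multi-valued mappings of compact absolute neighborhood retracts', *J. Math. Anal. Appl.* **161** (1991), 457–473.

[8] A. Granas and J. Dugundji, *Fixed Point Theory* (Springer, New York, 2003).

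[9] C. Horvath, 'Some results on multivalued mappings and inequalities without convexity', in *Nonlinear and Convex Analysis*, pp. 99–106 (Dekker, New York, 1987).

[10] C. Horvath, 'Contractibility and generalized convexity', *J. Math. Anal. Appl.* **156** (1991), 341–357.

[11] C. Horvath, 'Topological convexities, selections and fixed points', *Topology Appl.* **155** (2008), 830–850.

[12] S.-T. Hu, *Theory of Retracts* (Wayne State University Press, Detroit, 1965).

[13] M.A. Khamsi, 'On metric spaces with uniform normal structure', *Proc. Amer. Math. Soc.* **106** (1989), 723–726.

[14] M.A. Khamsi, 'KKM and Ky Fan theorems in hyperconvex metric spaces', *J. Math. Anal. Appl.* **204** (1996), 298–306.

[15] J. Kindler and R. Trost, 'Minimax theorems for interval spaces', *Acta Math. Hungar.* **54** (1989), 39–49.

[16] W.A. Kirk, 'A fixed point theorem for mappings which do not increase distances', *Amer. Math. Monthly* **72** (1965), 1004–1006.

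[17] G. López-Acedo, A. Nicolae and B. Piątek, '"Lion-Man" and the fixed point property', arXiv:1712.04005.

[18] K. Menger, 'Untersuchungen über allgemeine Metrik', *Math. Ann.* **100** (1928), 75–163.

[19] P. Niemiec, 'Central points and measures, and dense subsets of compact metric spaces', *Topol. Methods Nonlinear Anal.* **40** (2012), 161–180.

[20] S. Park, 'Generalizations of the Nash equilibrium theorem in the KKM theory', *Fixed Point Theory Appl.* (2010), Article 234706.

[21] J.-P. Penot, 'Fixed point theorems without convexity', *Bull. Soc. Math. France Mém.* **60** (1979), 129–152.

[22] J.-P. Serre, 'Complète réductibilité', Séminaire Bourbaki, exposé 932, *Astérisque* **299** (2005), 195–217.

[23] L.L. Stachó, 'Minimax theorems beyond topological vector spaces', *Acta Sci. Math. (Szeged)* **42** (1980), 157–164.

[24] W. Takahashi, 'A convexity in metric space and nonexpansive mappings, I', *Kodai Math. Sem. Rep.* **22** (1970), 142–149.

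[25] L.A. Talman, 'Fixed points for condensing multifunctions in metric spaces with convex structure', *Kodai Math. Sem. Rep.* **29** (1977), 62–70.

[26] M. van de Vel, 'A selection theorem for topological convex structures', *Trans. Amer. Math. Soc.* **336** (1993), 463–496.

[27] A.D. Wallace, 'A theorem on acyclicity', *Bull. Amer. Math. Soc.* **67** (1961), 123–124.

[28] A. Wieczorek, 'The Kakutani property and the fixed point property of topological spaces with abstract convexity', *J. Math. Anal. Appl.* **168** (1992), 483–499.

[29] M.C.B. Zaremsky, 'Bestvina-Brady discrete Morse theory and Vietoris-Rips complexes', arXiv:1812.10976.
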